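# How Many Forward Passes Replace One Backward Pass in Adaptive Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $W$-decorrelated estimator corrects the bias of adaptively collected data. It can be computed in linear memory by reading the sample from last point to first. We ask how many passes in the order of collection are needed to do equally well. We consider $p$-dimensional designs that are nearly isotropic on time windows much longer than $L$, where one backward pass estimates every coefficient with squared error $O(1/n)$. With $R$ forward passes and $m\ge p^{3/2}$ bits of memory, we show that the minimax error is
$$\frac1n\Big[1+\frac{p^2}{m}\,\Theta\Big(\frac{RL}{n}\Big)^{R}\Big],$$
up to a factor $\log n$. Consequently it can take $\Theta(\log p)$ forward passes to replace one backward pass, even with $p^{1.99}$ bits. The lower bound holds for all streaming algorithms. It disguises a drifting parameter as feedback, and then applies a pointer-chasing argument in Wasserstein distance.

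## 1 Introduction

Suppose that $n$ observations follow the linear model
$$y_i=\langle x_i,\beta\rangle+\varepsilon_i,\qquad \beta\in\mathbb R^p,\tag{1}$$
and that each $x_i$ is selected after the earlier outcomes are seen. This feedback biases least squares. Deshpande, Mackey, Syrgkanis and Taddy (2018) correct a pilot estimate $\hat\beta$ by adding $W(y-X\hat\beta)$. Their matrix $W$ is *well-adapted*: its $i$th column is fixed before $\varepsilon_i$ is drawn. They also observe that the correction is stochastic gradient descent run in reverse time.

There are three natural ways to compute an estimate of this kind.

1. **Backward, with a vector.** Read from $i=n$ down to $i=1$ and keep one iterate.
2. **Forward, with a matrix.** Read in the order of collection and keep the $p\times p$ matrix $I-WX$.
3. **Forward, repeatedly.** Keep one iterate, and use each new pass to reach an earlier block of data.

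The third method looks wasteful. One might hope that two or three passes suffice, since a first pass already gives a good pilot and a summary of the future. This leads to our question:

> Without room for a $p\times p$ matrix, how many forward passes give the accuracy of one backward pass?

We allow any estimator, so the difficulty of evaluating one particular formula does not settle the question. Our contributions are as follows.

- **A multi-pass algorithm.** Combining the third method with a sketch of the second multiplies the excess error by roughly $RL/n$ per pass.
- **A matching lower bound.** For $m\ge p^{3/2}$, no algorithm improves on this rate. For smaller $m$ the bound remains polynomial but is not tight.
- **Pass and sample complexity.** Let $m=p^{2-\alpha}$ with $\alpha\le1/2$, and let the design be as balanced as an i.i.d. one. Then $R$ passes reach the parametric rate at $n\approx p^{1+\alpha/R}$ and no earlier. One backward pass reaches it at $n\approx p\log p$, where $\Theta(\log p)$ forward passes are needed.

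Section 2 states the results and Section 3 discusses earlier work. The proofs are in Appendix A.

## 2 Main results: decorrelation in forward time

In (1), let $\varepsilon_i\sim\mathsf N(0,1)$ be independent of a $\sigma$-field $\mathcal G_i$ that contains $x_i$ and the past. The policy $\pi$ that selects the covariates is unknown and may be randomized. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Balance).** A design is *$L$-balanced* if every interval $J\subseteq\{1,\dots,n\}$ satisfies
$$\Big\|\sum_{i\in J}(x_ix_i^{\mathsf T}-I)\Big\|_{\rm op}\le\max\big(\sqrt{L|J|},\,L\big).$$
The class $\mathcal P$ consists of the pairs $(\beta,\pi)$ with $\|\beta\|\le1$ whose design is $L$-balanced with probability at least $1-1/n$.

Balance is a form of persistent excitation. Throughout, $C_0\ge200$ is a sufficiently large absolute constant, and we assume
$$C_0p\le L\le\frac{n}{C_0\log n},\qquad \log n\le p,\qquad m\ge C_0\,p\log n.$$
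Independent standard Gaussian covariates correspond to $L\asymp p$.

**Definition 2 (Readers).** An *$(R,m)$-reader* scans the sample $R$ times in the order $1,\dots,n$ and keeps an $m$-bit state between observations. Each update is an arbitrary measurable function of the state, the current observation, the pass and time indices, and an independent random seed. The estimate $\hat\beta\in\mathbb R^p$ is a function of the final state and the seed.

We study the coefficientwise minimax risk
$$\mathcal R(R,m)=\inf_{(R,m)\text{-readers}}\ \sup_{(\beta,\pi)\in\mathcal P}\ \max_{j\le p}\ \mathbb E(\hat\beta_j-\beta_j)^2 .$$

### 2.1 One backward pass

We use a block form of $W$-decorrelation. For disjoint intervals $J_1,\dots,J_B$ of lengths $h_1,\dots,h_B$, put
$$F_b(\theta)=\theta+\frac1{h_b}\sum_{i\in J_b}x_i\big(y_i-\langle x_i,\theta\rangle\big),\qquad \Sigma_b=\frac1{h_b}\sum_{i\in J_b}x_ix_i^{\mathsf T}.$$
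Let $M_b=(I-\Sigma_1)\cdots(I-\Sigma_b)$ with $M_0=I$, and let $w_i=M_{b-1}x_i/h_b$ for $i\in J_b$. Unrolling the composition gives
$$F_1\circ\cdots\circ F_B(0)=\sum_iw_iy_i=\beta-M_B\beta+\sum_iw_i\varepsilon_i.\tag{2}$$
If $J_1<\dots<J_B$ in time, the weights are well-adapted. The composition must then be evaluated starting from the latest block.

**Proposition 1 (Baselines).** One backward pass with $C_0p\log n$ bits attains risk $C/n$ on $\mathcal P$. One forward pass does the same if the design is independent of the noise.

Any excess risk in $\mathcal R(R,m)$ is therefore due to the combination of feedback and reading order.

### 2.2 Trading passes for memory

Split the sample into three consecutive segments of length $n'=\lfloor n/3\rfloor$. To *cut a segment into $B$ blocks* means to take consecutive intervals of lengths $\lfloor n'(2^{-b}+1/B)/2\rfloor$ for $b=1,\dots,B$. Let $B_0=\lceil\log n\rceil$.

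> **Algorithm 1: Forward decorrelation**
>
> *Input:* the number of passes $R$ and a sketch size $k$.
>
> 1. Cut the first segment into $B_0$ blocks, numbered from latest to earliest. In pass 1, evaluate (2) on these blocks to obtain a pilot $\tilde\beta$.
> 2. Cut the second segment into $R$ blocks and the third into $B_0$ blocks. Number these $J_1<\dots<J_{R+B_0}$.
> 3. In pass $s$, apply $F_{R+1-s}$ to the current iterate. This produces $\beta^\circ=F_1\circ\cdots\circ F_R(\tilde\beta)$.
> 4. Draw a uniform $S\in\{\pm1\}^{k\times p}$. In pass 1, maintain $SM_b$ and $\sum_iSw_iy_i$. This produces $S\beta^\star$, where $\beta^\star=F_1\circ\cdots\circ F_{R+B_0}(0)$.
>
> *Output:* $\beta^\circ+k^{-1}S^{\mathsf T}(S\beta^\star-S\beta^\circ)$, with each coordinate clipped to $[-1,1]$.

**Theorem 2 (Upper bound).** For $1\le R\le n/(C_0L)$,
$$\mathcal R(R,m)\le\frac Cn\Big[1+\frac{p^2\log n}{m}\Big(\frac{12RL}{n}\Big)^R\Big].$$

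After the first pass, the algorithm looks at only one block per pass. Our main result shows that using the rest of the data cannot help much.

### 2.3 A lower bound for all forward readers

**Theorem 3 (Lower bound).** Let $1\le R\le n/(C_0L)$. For every $(R,m)$-reader there are $(\beta,\pi)\in\mathcal P$ and $j\le p$ such that, with probability at least $1/3$,
$$(\hat\beta_j-\beta_j)^2\ge\frac cn\Big[1+\frac{p^2}{m+p^{3/2}}\Big(\frac{cRL}{n}\Big)^R\Big].$$

**Corollary 4.** Fix $\alpha\in(0,1)$. Let $p\to\infty$ with $m=\lfloor p^{2-\alpha}\rfloor$ and $n\le p^{O(1)}$.

1. Let $L=C_0p$, let $\alpha\le1/2$, and fix $R$. Risk $O(1/n)$ requires $n=\Omega(p^{1+\alpha/R})$. It is attained once $n\ge p^{1+\alpha/R}(\log n)^{1/R}$.
2. Let $L=n/(C_0\log n)$. The number of passes needed for risk $O(1/n)$ is $\Theta(\log p)$. With a sufficiently small multiple of $\log p$ passes, the risk is $\Omega(p^{\alpha/4}/n)$.

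The result has two limitations. First, the bounds differ polynomially when $m$ is polynomially smaller than $p^{3/2}$. With nearly linear memory, they place the threshold of part 1 between $p^{1+1/(2R)}$ and about $p^{1+1/R}$. Second, the supremum is over pairs $(\beta,\pi)$, and the hard policy varies with $\beta$. Theorem 3 does not address an analyst who knows the policy.

### 2.4 Interpretation as a hidden drift

The proof of Theorem 3 has three steps.

First, we let the nuisance coefficients drift as a small martingale driven by the design. In high dimension, the resulting data are close in law to data with a *constant* parameter and a suitable feedback policy.

Second, we use the drift to cancel the effect of a target coefficient. A correction made in one block would be visible in later blocks, so a second correction cancels the first, and so on for $R$ levels. What remains is a sum of time-ordered products of random matrices.

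Third, we show that a forward pass undoes only one factor of these products. The first pass is spent summarizing the outcomes, so reaching the target takes $R+1$ passes.

## 3 Related work

The closest work is Deshpande et al. (2018), which supplies well-adapted weights, the decomposition behind (2), and the reverse-time interpretation. Proposition 1 is a routine block version of that analysis. Later corrections include those of Deshpande, Javanmard and Mehrabi (2023), Khamaru et al. (2021), and Ying, Khamaru and Zhang (2023). These papers do not restrict memory. Jain et al. (2021) use reverse-order SGD within replay buffers for system identification. Their lower bounds are statistical and do not involve memory.

Without balance, adaptivity can inflate the squared error of one coefficient by a factor of the dimension (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). Mikusheva and Sølvsten (2023) study the bias of least squares under feedback with many regressors. In our class the unrestricted risk is of order $1/n$, so the obstruction is computational.

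Memory lower bounds for regression appear in Sharan, Sidford and Valiant (2019), Dagan, Kur and Shamir (2019), and OpenAI (2026). Dagan and Shamir (2018) prove multi-pass bounds for detecting correlations. These results concern i.i.d. or randomly ordered samples and are unchanged by reversing the stream. Direction is known to matter for recognizing well-parenthesized strings (Magniez, Mathieu and Nayak, 2014; Chakrabarti et al., 2013). To our knowledge, the dependence of statistical risk on the number of forward passes over adaptive data has not been determined before.

Several ingredients are borrowed. The sketch is that of Alon, Matias and Szegedy (1999). Tallec and Ollivier (2018) use a similar device to replace backpropagation by a forward computation. Revealing one further vector per pass follows the pattern of pointer chasing (Nisan and Wigderson, 1993; Guruswami and Onak, 2016). Lemma 8 plays the role of the interactive data-processing inequality of Hadar et al. (2019), with the divergence reversed and Wasserstein distance in place of information. Its coupling is related to Bai, Wu and Özgür (2023). The fourth-moment step in Lemma 7 is a case of the uniform smoothness method of Huang et al. (2022).

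## A Proofs of main results

### A.1 Proofs of Proposition 1 and Theorem 2

Let $\mathcal E$ be the event that the design is $L$-balanced. All outputs are clipped, so an event of probability $O(1/n)$ adds $O(1/n)$ to the risk. If $a_i$ is $\mathcal G_i$-measurable and $\sum_ia_i^2\le V$ on $\mathcal E$, then
$$\mathbb E\Big[\Big(\sum_ia_i\varepsilon_i\Big)^2;\mathcal E\Big]\le V.\tag{3}$$
To see this, set $a_i=0$ from the first index at which the partial sum of squares would exceed $V$.

**Lemma 5.** Suppose $B\ge\log n$ and $h_b\ge\max(4L,2^{-b}n/12)$ for all $b$. The estimate $\bar\beta$ in (2) satisfies $\mathbb E[\|\bar\beta-\beta\|^2;\mathcal E]\le Cp/n$. If $J_1<\dots<J_B$, or if the design is independent of the noise, then also $\mathbb E[(\bar\beta_j-\beta_j)^2;\mathcal E]\le C/n$ for every $j$.

*Proof.* On $\mathcal E$ we have $\|I-\Sigma_b\|_{\rm op}\le\sqrt{L/h_b}\le1/2$. Hence $\|M_b\|_{\rm op}\le2^{-b}$ and $\|M_B\beta\|^2\le1/n$.

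By (3), the vector $h_b^{-1}\sum_{J_b}x_i\varepsilon_i$ has second moment at most $2p/h_b$ on $\mathcal E$. Minkowski's inequality bounds the $L^2$ norm of the noise term in (2) by
$$\sum_b2^{1-b}\sqrt{24\cdot2^bp/n}\le C\sqrt{p/n}.$$

For the second claim, $\sum_iw_{ij}^2\le\sum_b2\cdot4^{1-b}/h_b\le C/n$ on $\mathcal E$. Apply (3) in the first case, and condition on the design in the second. ∎

Cutting a segment into $B\le2n/(C_0L)$ blocks gives lengths at least $\frac n{12}\max(2^{-b},1/B)\ge4L$. Proposition 1 follows from Lemma 5 with $B=B_0$, apart from the precision check below.

For Theorem 2, write $\beta^\star=F_1\circ\cdots\circ F_R(\check\beta)$, where $\check\beta$ is (2) on the third segment. Lemma 5 applies to $\tilde\beta$, $\check\beta$ and $\beta^\star$. Since $\beta^\star-\beta^\circ=M_R(\check\beta-\tilde\beta)$,
$$\mathbb E\big[\|\beta^\star-\beta^\circ\|^2;\mathcal E\big]\le(12RL/n)^R\,Cp/n.$$
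Given the data, coordinate $j$ of the unclipped output has mean $\beta^\star_j$ and variance at most $\|\beta^\star-\beta^\circ\|^2/k$. Taking $k=\min\{p,\lfloor m/(C_0p\log n)\rfloor\}$ gives the stated bound.

It remains to check precision. The algorithm stores $O(kp)$ numbers. Outside an event of probability $2/n$, the design is balanced and $\max_i|y_i|\le n$, so all these numbers are at most $n^{C}$. Rounding errors add within a block, and are carried between blocks by matrices of norm at most $1/2$. Thus $C\log n$ bits per number change the output by at most $1/n$. ∎

### A.2 The hard experiments

Write $\gamma$ for the standard Gaussian law, $\mathcal L$ for the law of a random variable, and $\mathcal W$ for the 2-Wasserstein distance. Matrices carry the Frobenius metric. We use three standard facts.

- **(F1)** The uniform law $\mu$ on $r\times d$ matrices with orthonormal rows, $d=2r\ge4$, satisfies a log-Sobolev inequality with constant $C/d$. It inherits this from $SO(d)$ (Meckes, 2019, Chapter 5). Hence every 1-Lipschitz $\phi$ satisfies $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{Ct^2/d}$. Also $\mathcal W(\nu,\mu)^2\le C\,{\rm KL}(\nu\|\mu)/d$ (Otto and Villani, 2000).
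- **(F2)** $\mathcal W(\nu,\gamma)^2\le2\,{\rm KL}(\nu\|\gamma)$ (Talagrand, 1996).
- **(F3)** If standard Gaussian vectors $\zeta,\zeta'$ have cross-covariance $\rho I$, then square-integrable functions of $\zeta$ and of $\zeta'$ have correlation at most $|\rho|$ in absolute value (Gebelein, 1941).

Assume that $p$ exceeds a large constant. Set
$$r=\lfloor p/3\rfloor,\quad d=2r,\quad q=p-d,\quad \ell=\lfloor L/(C_1p)\rfloor,\quad T=\lceil n/(\ell r)\rceil,$$
where the absolute constant $C_1\le C_0$ is fixed in Section A.6. Then
$$2R\le n/L\le T\le16C_1n/L,\qquad \ell T\le8n/p.\tag{4}$$

The experiment has $T$ blocks. Block $b$ has design $X_b=[G_b,\sqrt d\,O_b]$, where $G_b\in\mathbb R^{r\times q}$ and $O_b\in\mathbb R^{r\times d}$ has orthonormal rows. Each row is used $\ell$ times in succession, and the stream is cut off at $n$.

The parameter is $\beta=\ell^{-1/2}(\delta e_j,\theta/\sqrt d)$, with $j\le q$, $\delta\in\mathbb R$ and $\theta\in\mathbb R^d$. Averaging the repeated outcomes and multiplying by $\sqrt\ell$ gives
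$$Y_b=\delta u_b+O_b\theta+\epsilon_b,\qquad u_b=G_be_j,\quad\epsilon_b\sim\mathsf N(0,I_r).\tag{5}$$
The deviations from these averages are independent noise, which we absorb into the seed. Put
$$U_b=I-2O_b^{\mathsf T}O_b,\qquad N=\binom T{R+1},\qquad\tau=\delta^2N,$$
and assume $\tau\le1$. The matrix $U_b$ is symmetric and orthogonal, and $O_bU_b=-O_b$. If $O_b\sim\mu$, then $U_b$ and $-U_b$ have the same law.

**The drift law $\mathsf D$.** Draw $G_b\sim\gamma$, $O_b\sim\mu$, $\epsilon_b\sim\gamma$ and $\theta_0\sim\mathsf N(0,I/T)$, all independent. Starting from $\Lambda_0^k=0$, define
$$\Lambda_b^1=\Lambda_{b-1}^1-O_b^{\mathsf T}u_b,\qquad\Lambda_b^k=\Lambda_{b-1}^k+U_b\Lambda_{b-1}^{k-1}\quad(2\le k\le R).$$
Generate $Y_b$ from (5) with $\theta$ replaced by $\theta_b=\theta_0+\delta\sum_k\Lambda_b^k$. Since $O_bU_b=-O_b$, the levels telescope:
$$Y_b=O_b\theta_0+g_b,\qquad g_b=\epsilon_b+\delta O_b\Lambda_{b-1}^R.\tag{6}$$

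For $a<b$, let $E_k(a,b)=\sum_{a<i_1<\dots<i_k<b}U_{i_k}\cdots U_{i_1}$, with $E_0=I$. Stacking the blocks, (6) reads $g=\epsilon+\delta Au$, where
$$A_{ba}=-O_bE_{R-1}(a,b)O_a^{\mathsf T}\ \text{ for }a<b,\qquad A_{ba}=0\ \text{ otherwise}.$$

**The null law $\mathsf P_0$ and the backward law $\mathsf B$.** Under $\mathsf P_0$, the variables $\theta_0,G_b,O_b$ are as above, and the $g_b\sim\gamma$ are independent of them and of each other. The law $\mathsf B$ differs only in that $u\sim\mathsf N(\delta A^{\mathsf T}g,I)$ given all other variables. In both cases $Y_b=O_b\theta_0+g_b$. Note that $\mathsf P_0$ does not depend on $j$ or $\delta$.

### A.3 Feedback imitates drift

Let $\mathcal D_b=(X_a,Y_a)_{a\le b}$. Define the **feedback law $\mathsf F$** as follows. Draw $\theta\sim\mathsf N(0,I/T)$. In block $b$, draw $X_b$ from its conditional law under $\mathsf D$ given $\mathcal D_{b-1}$ and $\theta_b=\theta$. Then draw $Y_b$ from (5). For each fixed $\theta$, this is an instance of (1) with a constant parameter and fresh Gaussian noise.

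**Lemma 6.** The laws of the data under $\mathsf F$ and $\mathsf D$ are within total variation $CR^2\tau\sqrt p$.

*Proof.* The same Markov kernel maps $(\theta,\mathcal D_{b-1})$ to $(\theta,\mathcal D_b)$ under $\mathsf F$, and $(\theta_b,\mathcal D_{b-1})$ to $(\theta_b,\mathcal D_b)$ under $\mathsf D$. By induction, the distance is at most
$$\sum_b{\rm TV}\big(\mathcal L_{\mathsf D}(\theta_b,\mathcal D_{b-1}),\ \mathcal L_{\mathsf D}(\theta_{b-1},\mathcal D_{b-1})\big).$$

Work under $\mathsf D$ and condition on $\mathcal D_{b-1}$ and $u_b$. By (6), $\theta_{b-1}$ is Gaussian with precision $Q=TI+\sum_{a<b}O_a^{\mathsf T}O_a\preceq2TI$. Moreover $\theta_b=\theta_{b-1}+\delta V$, where
$$V=-O_b^{\mathsf T}u_b+U_b\Lambda',\qquad\Lambda'=\sum_{k<R}\Lambda_{b-1}^k.$$
The vector $V$ is independent of $\theta_{b-1}$ and has mean zero. Its norm is at most $\kappa_b=\|u_b\|+\|\Lambda'\|$, and $\langle v,V\rangle$ is $4\kappa_b\|v\|$-Lipschitz in $O_b$.

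Let $V'$ be an independent copy of $V$. The $\chi^2$-divergence between the conditional laws of $\theta_b$ and $\theta_{b-1}$ is
$$\mathbb Ee^{\delta^2\langle QV',V\rangle}-1\le\exp(C\delta^4T^2\kappa_b^4/d)-1,$$
by (F1). Since ${\rm TV}\le\min(1,\sqrt{\chi^2})$, the conditional distance is at most $C\delta^2T\kappa_b^2/\sqrt d$.

Now $\Lambda'$ is a sum of terms $-U_{i_k}\cdots U_{i_2}O_{i_1}^{\mathsf T}u_{i_1}$ with increasing indices, each of second moment $r$. Distinct terms are orthogonal in $L^2$: either they involve different $u_i$, or some $U_i$ occurs in exactly one of them. Therefore
$$\sum_b\mathbb E\kappa_b^2\le2r\sum_b\sum_{k=0}^{R-1}\binom{b-1}k=2r\sum_{k=1}^R\binom Tk\le2rR\binom TR.$$
Finally, $T\binom TR\le2(R+1)N$ because $R\le T/2$. ∎

### A.4 Reversing the dependence

**Lemma 7.** For the laws of $(\theta_0,G,O,g)$, we have ${\rm KL}(\mathsf D\|\mathsf B)\le9^Rp\tau^2$.

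*Proof.* Given $O$, the densities of $(u,g)$ under the two laws are the same constant times
$$e^{-(\|u\|^2+\|g-\delta Au\|^2)/2}\qquad\text{and}\qquad e^{-(\|g\|^2+\|u-\delta A^{\mathsf T}g\|^2)/2}.$$
Write $|M|_4=(\mathbb E\,{\rm Tr}[(M^{\mathsf T}M)^2])^{1/4}$. Then
$${\rm KL}(\mathsf D\|\mathsf B)=\tfrac{\delta^2}2\,\mathbb E_{\mathsf D}\big[\|A^{\mathsf T}g\|^2-\|Au\|^2\big]=\tfrac{\delta^4}2|A|_4^4.$$

Suppose $M'$ is symmetrically distributed given $M$. In the expansion of $|M+M'|_4^4$ the terms odd in $M'$ vanish, and Hölder's inequality gives
$$|M+M'|_4^4\le|M|_4^4+6|M|_4^2|M'|_4^2+|M'|_4^4\le\big(|M|_4^2+3|M'|_4^2\big)^2.$$
Apply this to $E_k(a,b+1)=E_k(a,b)+U_bE_{k-1}(a,b)$. Induction yields $|E_k(a,b)|_4^2\le3^k\binom{b-a-1}k\sqrt d$.

Expanding the trace in blocks, and using Hölder and then Cauchy–Schwarz,
$$|A|_4^2\le\sum_{a<b}|A_{ba}|_4^2\le3^{R-1}\sqrt d\sum_{a<b}\binom{b-a-1}{R-1}=3^{R-1}N\sqrt d.\qquad∎$$

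### A.5 Forward passes do not detect the dependence

We begin with two lemmas that do not involve the reader.

**Lemma 8.** Let $f,h$ be laws on $\mathbb R^r$ with finite second moments and means $\bar f,\bar h$. For $\rho^2\le1/2$,
$$\begin{aligned}-\int\log\Big(\int e^{\rho\langle u,t\rangle-\rho^2\|t\|^2/2}f(du)\Big)h(dt)\le{}&\frac{r\rho^4}2+\rho^2\big[\mathcal W(f,\gamma)^2+\mathcal W(h,\gamma)^2\big]\\&+\frac{\rho^2}2\Big(r-\int\|u\|^2df\Big)-\rho\langle\bar f,\bar h\rangle.\end{aligned}$$

*Proof.* Take $\zeta,\zeta'$ as in (F3). Given these, independently draw $u\sim f$ optimally coupled to $\zeta$, and $t\sim h$ optimally coupled to $\zeta'$. By the Donsker–Varadhan inequality, the left side is at most
$$I(u;t)-\rho\,\mathbb E\langle u,t\rangle+\tfrac{\rho^2}2\mathbb E\|t\|^2.$$
Data processing gives $I(u;t)\le-\frac r2\log(1-\rho^2)\le\frac r2(\rho^2+\rho^4)$.

Put $\Delta=u-\zeta$ and $\Delta'=t-\zeta'$. Then
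$$\mathbb E\langle u,t\rangle=\rho r+\rho\,\mathbb E\langle\Delta,\zeta\rangle+\rho\,\mathbb E\langle\Delta',\zeta'\rangle+\mathbb E\langle\Delta,\Delta'\rangle.$$
Here $2\mathbb E\langle\Delta,\zeta\rangle=\mathbb E\|u\|^2-r-\mathbb E\|\Delta\|^2$, and likewise for $\Delta'$. By (F3),
$$-\rho\,\mathbb E\langle\Delta,\Delta'\rangle\le-\rho\langle\bar f,\bar h\rangle+\tfrac{\rho^2}2\big(\mathbb E\|\Delta\|^2+\mathbb E\|\Delta'\|^2\big).$$
Substituting these relations cancels $\mathbb E\|t\|^2$ and proves the claim. ∎

**Lemma 9.** For $O\sim\nu$, $U=I-2O^{\mathsf T}O$ and fixed $z\in\mathbb R^d$, put $\varphi(\nu,z)=\mathcal W(\mathcal L(Uz),\gamma)$. Then $\varphi$ is 1-Lipschitz in $z$, and
$$\mathbb E_{z\sim\gamma}\,\varphi(\nu,z)^2\le C\big(1+{\rm KL}(\nu\|\mu)/d\big).$$

*Proof.* The first claim holds because $U$ is orthogonal. For the second, use (F1) to couple $O$ with $O'\sim\mu$, independently of $z$. Then
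$$\mathbb E\|(U-U')z\|^2=\mathbb E\|U-U'\|_F^2\le C\,{\rm KL}(\nu\|\mu)/d.$$
So it suffices to treat $\nu=\mu$.

Write $z=\|z\|e$. Then $Uz=\|z\|(ae+\sqrt{1-a^2}\,e')$, where $a=\langle e,Ue\rangle$ and $e'$ is an independent uniform unit vector orthogonal to $e$. By (F1), $\mathbb Ea^2\le C/d$. Compare $Uz$ with the standard Gaussian vector $\zeta_1e+\chi_{d-1}e'$, where $\zeta_1\sim\mathsf N(0,1)$ and $\chi_{d-1}$ is a chi variable, both independent of the rest. The distance is at most $2\|z\||a|+|\zeta_1|+\big|\|z\|-\chi_{d-1}\big|$, whose second moment is $O(1)$. ∎

**A blackboard protocol.** Fix the seed and $\theta_0$, and work under $\mathsf P_0$. Give player $b$ the input $\omega_b=(G_b,O_b,g_b)$. In each pass, players $1,\dots,T$ in turn run the reader on their block and write its state on a shared board.

For $0\le k<R$, define
$$z_b^0=\sum_{a>b}O_a^{\mathsf T}g_a,\qquad z_b^k=\sum_{a>b}U_az_a^{k-1},\qquad s_{k,b}^2=\frac12\binom{T-b}{k+1}.$$
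Also put $s_{-1,b}^2=1/2$. Then $s_{k,b}^2=\sum_{a>b}s_{k-1,a}^2$, and
$$(A^{\mathsf T}g)_b=-O_bz_b^{R-1}.\tag{7}$$

We let the players publish noisy versions of these vectors. In pass $k+1$, player $a$ also writes
$$\xi_a^0=O_a^{\mathsf T}g_a+\eta_a^0\quad(k=0),\qquad\xi_a^k=U_a\hat z_a^{k-1}+\eta_a^k\quad(k\ge1).$$
Here $\hat z_b^k=\sum_{a>b}\xi_a^k$, and $\eta_a^k\sim\mathsf N(0,s_{k-1,a}^2I/d)$ is fresh noise. The vector $\hat z_a^{k-1}$ is on the board by the end of pass $k$, and depends only on the inputs and noise of players after $a$.

Since $U_a$ and $O_a^{\mathsf T}g_a$ have mean zero, the $\xi_a^k$ are orthogonal in $L^2$ as $a$ varies. The same holds for the summands of $\hat z_b^k-z_b^k$. Induction gives
$$\mathbb E\|\xi_a^k\|^2=(d+k+1)s_{k-1,a}^2,\qquad\mathbb E\|\hat z_b^k-z_b^k\|^2=(k+1)s_{k,b}^2.\tag{8}$$
Vectors whose scale $s$ is zero vanish identically and are ignored below.

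Let $\Pi_{k,b}$ be the board after player $b$'s turn in pass $k$. Write $\Pi_k=\Pi_{k,T}$, with $\Pi_0$ empty. Each message is drawn using only its writer's input and the board, so the joint density factorizes over the players. This has three consequences.

- **(P1)** Given any prefix of the board, the inputs are independent.
- **(P2)** The conditional law of $\omega_b$ changes only when player $b$ writes.
- **(P3)** $I(\omega_b;\Pi_R)\le H:=R\big(m+\frac d2\log(d+R)\big)$.

For (P3), use the chain rule and (P2). A state contributes at most $m$. A published vector contributes at most $\frac d2\log(d+R)$, by (8) and the capacity bound for a Gaussian channel.

The next lemma says that $z_b^k$ is still unpredictable after $k$ passes.

**Lemma 10.** For $0\le k<R$ and all $b$,
$$\mathbb E\,\mathcal W\big(\mathcal L(z_b^k\mid\Pi_k),\mathsf N(0,s_{k,b}^2I)\big)^2\le CR^2(H/d)\,s_{k,b}^2.$$

*Proof.* Let $\lambda_k$ be the smallest number such that, for all $a$,
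$$\mathbb E\,\mathcal W\big(\mathcal L(\xi_a^k\mid\Pi_k),\mathsf N(0,s_{k-1,a}^2I)\big)^2\le\lambda_k^2s_{k-1,a}^2.$$

*Summing over players.* Given $\Pi_k$, the vectors $\hat z^{k-1}_a$ are known, so the $\xi_a^k$ are independent by (P1). Couple each optimally with its Gaussian, independently, and call the differences $\Delta_a$. For $a\ne a'$,
$$\mathbb E\langle\Delta_a,\Delta_{a'}\rangle=\mathbb E\big\langle\mathbb E[\xi_a^k\mid\Pi_k],\mathbb E[\xi_{a'}^k\mid\Pi_k]\big\rangle=\mathbb E\langle\xi_a^k,\xi_{a'}^k\rangle=0.$$
The squared errors therefore add, and
$$\mathbb E\,\mathcal W\big(\mathcal L(\hat z_b^k\mid\Pi_k),\mathsf N(0,s_{k,b}^2I)\big)^2\le\lambda_k^2s_{k,b}^2.\tag{9}$$

*Base case.* Both $O_a^{\mathsf T}g_a$ and $\mathsf N(0,I_d/2)$ are rotationally invariant, with norms within $O(1)$ of $\sqrt r$ in $L^2$. Hence $\lambda_0\le C$.

*Induction step.* Let $k\ge1$ and $\nu_a=\mathcal L(O_a\mid\Pi_k)$. By (P2), $\nu_a$ is determined by $\Pi_{k,a}$. At that moment the players after $a$ have not yet written in pass $k$. So (P1) and (P2) give
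$$\mathcal L(\hat z_a^{k-1}\mid\Pi_{k,a})=\mathcal L(\hat z_a^{k-1}\mid\Pi_{k-1}).$$
This is where the forward order is used. By (9), we can couple $\hat z_a^{k-1}/s_{k-1,a}$ with a standard Gaussian vector independent of $\nu_a$, at $L^2$ distance at most $\lambda_{k-1}$. Also $\mathbb E\,{\rm KL}(\nu_a\|\mu)\le H$ by (P3). Lemma 9 now yields
$$\lambda_k\le\lambda_{k-1}+C\sqrt{1+H/d}+1,$$
where the last term accounts for $\eta_a^k$.

Since $H\ge d$, we obtain $\lambda_k\le CR\sqrt{H/d}$. Combine this with (8) and (9). ∎

**Lemma 11.** There is a $j\le q$ such that, for both signs of $\delta$, the laws of the reader's output satisfy
$${\rm KL}(\mathsf P_0\|\mathsf B)\le C\big(p\tau^2+\tau R^2H/p\big).$$

*Proof.* Run the same protocol under $\mathsf B$. By data processing, it suffices to bound the divergence for $(\Pi_R,O,g)$. Put
$$\rho_b=\delta s_{R-1,b},\qquad t_b=-O_bz_b^{R-1}/s_{R-1,b},$$
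so that $\sum_b\rho_b^2=\tau/2$. By (7),
$$\frac{d\mathsf B}{d\mathsf P_0}=\prod_b\exp\big(\rho_b\langle u_b,t_b\rangle-\rho_b^2\|t_b\|^2/2\big).$$

Under $\mathsf P_0$, given $(\Pi_R,O,g)$, the $u_b$ are independent by (P1). By (P2), the conditional law of $u_b$ is $f_b=\mathcal L(u_b\mid\mathcal H_b)$, where $\mathcal H_b=(\Pi_{R,b},O_b,g_b)$. Hence the divergence equals
$$-\sum_b\mathbb E\log\int e^{\rho_b\langle u,t_b\rangle-\rho_b^2\|t_b\|^2/2}f_b(du).$$

Apply Lemma 8 conditionally on $\mathcal H_b$, with $h=\mathcal L(t_b\mid\mathcal H_b)$. Its last two terms have expectation zero. Indeed $\mathbb E\|u_b\|^2=r$. Also $u_b$ and $t_b$ are independent given $\mathcal H_b$, so the inner product of their conditional means has expectation $\mathbb E\langle u_b,t_b\rangle=0$.

It remains to bound the two Wasserstein terms. The vector $z_b^{R-1}$ depends only on the inputs of players after $b$. Its law given $\mathcal H_b$ is therefore its law given $\Pi_{R-1}$. The map $-O_b$ is a contraction that sends standard Gaussians to standard Gaussians, so Lemma 10 gives $\mathbb E\,\mathcal W(h,\gamma)^2\le CR^2H/d$.

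For $f_b$, sum over the choice of column $j$. By (F2) and (P3),
$$\sum_{j\le q}\mathbb E\,\mathcal W\big(\mathcal L(G_be_j\mid\mathcal H_b),\gamma\big)^2\le\mathbb E\,\mathcal W\big(\mathcal L(G_b\mid\mathcal H_b),\gamma\big)^2\le2H.$$

For each $j$, the resulting upper bound does not depend on the sign of $\delta$. Its average over $j$, the seed and $\theta_0$ is at most
$$\frac{r\tau^2}8+\frac\tau2\Big(\frac{2H}q+\frac{CR^2H}d\Big).$$
Choose a $j$ that does no worse than this average. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

**The parametric term.** The cyclic design $\sqrt p\,e_1,\dots,\sqrt p\,e_p,\sqrt p\,e_1,\dots$ is $p$-balanced. Under it, the parameters $\pm e_1/(5\sqrt n)$ give data laws within total variation $1/3$, by Pinsker's inequality. So one of them has squared error at least $1/(25n)$ with probability at least $1/3$. For bounded $p$, this proves the theorem after decreasing $c$. We now take $p$ large.

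**Choice of signal.** Set
$$\tau=c_13^{-R}\frac{p}{m+p^{3/2}}.$$
We have $H\le CR^2(m+p^{3/2})$ and $R^4\le C3^R$. For a small absolute constant $c_1$, each comparison in Lemmas 6, 7 and 11 therefore costs at most $0.01$ in total variation.

**Enforcing balance.** Under $\mathsf D$, stack any $h$ consecutive matrices $X_b$ into a matrix $X$, and fix a unit vector $v$. Then $\mathbb E\|Xv\|^2=hr$. The function $\|Xv\|$ is 1-Lipschitz in $(G_b,\sqrt d\,O_b)_b$. By (F1), the Gaussian log-Sobolev inequality and tensorization, $\|Xv\|-\sqrt{hr}$ is sub-Gaussian with an absolute constant.

Take a union bound over a $1/4$-net of $9^p$ vectors and over at most $n^2\le e^{2p}$ runs of blocks. With probability at least $0.99$, every run satisfies
$$\|X^{\mathsf T}X-hrI\|_{\rm op}\le Cp\sqrt h.\tag{10}$$

Modify the policy in $\mathsf F$ as follows: if a proposed block would violate (10), discard it and use the cyclic design from then on. By Lemma 6, this happens with probability at most $0.02$.

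Any interval $J$ now consists of a run of whole blocks, at most two partial blocks, and a stretch of the cyclic design. Accounting for the $\ell$ repetitions, its deviation in Definition 1 is at most $C(\sqrt{\ell p|J|}+\ell p)$. The design is thus always $C_1\ell p$-balanced for a suitable absolute $C_1$, and $C_1\ell p\le L$.

**Conclusion.** Take $j$ from Lemma 11. For either sign of $\delta$, the output under the modified policy is within total variation $0.05$ of its law under $\mathsf P_0$.

Under $\mathsf P_0$, one of the events $\{\hat\beta_j\le0\}$ and $\{\hat\beta_j\ge0\}$ has probability at least $1/2$. Give $\delta$ the opposite sign. Then $(\hat\beta_j-\beta_j)^2\ge\delta^2/\ell$ with probability at least $0.45$.

Since $\delta^2\le1/2$, Markov's inequality gives $\mathbb P(\|\beta\|>1)\le2/T\le0.01$. So for some fixed $\theta$, the pair $(\beta,\pi)$ lies in $\mathcal P$ and this error occurs with probability at least $1/3$.

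Finally, $N\le T(eT/R)^R$, and (4) gives
$$\frac{\delta^2}\ell=\frac\tau{\ell N}\ge\frac{c_1}{8n}\cdot\frac{p^2}{m+p^{3/2}}\Big(\frac{RL}{48eC_1n}\Big)^R.$$
The larger of this bound and the parametric one is at least half their sum. This proves Theorem 3. ∎

**Proof of Corollary 4.** Part 1 follows by substitution in Theorems 2 and 3.

For the upper bound in part 2, take $R=\lfloor\log n\rfloor$. Then $(12RL/n)^R\le(12/C_0)^R=O(n^{-2})$, so the risk is $O(1/n)$.

For the lower bound, note that $p^2/(m+p^{3/2})\ge p^{\alpha/2}/2$. Take $R=\lfloor\eta\log p\rfloor$. Since $\log n=O(\log p)$, we have $(cRL/n)^R\ge p^{-\eta\log(K/\eta)}$ for a constant $K$ independent of $\eta$ and $p$. For small $\eta$, this is at least $p^{-\alpha/4}$. The risk cannot decrease when passes are removed, so the bound also holds for all smaller $R$. ∎
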